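\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\that}{\widehat{t}}
\newcommand{\jhat}{\widehat{\jmath}}
\newcommand{\Mbar}{\overline{M}}

\begin{document}

\title{\textbf{PAC-Bayes under heavy tails of unknown scale}}
\author{Claude}
\date{Autonomous unpublished manuscript}
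\maketitle

\begin{abstract}
We determine what a robust substitute for the empirical risk can guarantee when the losses have a finite but unknown second moment. If the bound is to scale with the second moment under the posterior, then no function of the relative entropy gives a non-trivial guarantee, at any rate or confidence level. Instead, one family of R\'enyi bounds, attained by an explicit estimator, dominates every non-trivial divergence bound up to an absolute constant on concentrated posteriors. We find its exact leading constant, which shows that not knowing the scale doubles the sample size. If the bound may use the largest second moment among posteriors of the same complexity, the answer is reversed: calibrating the estimator against the prior gives a sub-Gaussian relative entropy bound for all posteriors at once. From this we obtain a Gibbs posterior that takes only the prior and the confidence level as parameters and satisfies the sub-Gaussian oracle inequality.
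\end{abstract}

\section{Introduction}\label{sec:intro}

PAC-Bayesian bounds \citep{mcallester1999,catoni2007} compare the risk of a randomized predictor with an empirical counterpart, uniformly over all posterior distributions. Two features turn them into learning algorithms. The empirical term is the posterior average of a single function on the model, and the complexity term is the relative entropy to a prior. Together these imply that the bound is minimized by a Gibbs posterior. It is therefore natural to ask whether both features can be kept when the losses are heavy-tailed.

With the empirical risk and a finite variance, \citet{alquier2018} obtained bounds that need no knowledge of the distribution, but that involve the $\chi^{2}$ divergence and a power of $1/\delta$; see also \citet{begin2016}. \citet{holland2019} proposed to replace the empirical risk by the soft-truncated mean of \citet{catoni2017}. His bound contains a prior-dependent term that may grow with the sample size. Citing the impossibility results of \citet{devroye2016}, he suggested that heavy tails force one of three concessions: a slower rate, a divergence larger than the relative entropy, or a worse dependence on the confidence. \citet{guedj2021} examined the same question and found an obstruction to arguments based on the median of means. It is now understood that relative entropy bounds are available once a truncation level or a temperature is matched to the moments of the loss \citep{audibert2010,catoni2017,haddouche2023,chugg2023,rodriguez2024}. The case that remains is the one to which the result of \citet{devroye2016} applies, where the scale of the loss is unknown. For a single mean at a single confidence level, \citet{lee2021} proved that this ignorance costs nothing, even in the leading constant. We are not aware of a corresponding answer for PAC-Bayesian bounds.

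In this work we give that answer. For bounds proportional to the root mean square loss under the posterior, the second of Holland's concessions is forced, and neither of the other two can replace it. We identify the divergence that must be used, as well as the best constant in front of it. The lower bounds cover estimators that pool information across hypotheses and depend on the prior. This generality matters, because we also show that such estimators can do something that hypothesis-by-hypothesis estimators cannot: they avoid all three concessions once the moment is maximized over a relative entropy ball. Section \ref{sec:bg} sets up the question and summarizes the results. Section \ref{sec:estimator} studies a scalar estimator, and section \ref{sec:bounds} contains the PAC-Bayesian upper and lower bounds and the resulting Gibbs posterior. Three proofs are deferred to appendix \ref{sec:tech}.

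\section{PAC-Bayesian theory based on a risk proxy}\label{sec:bg}

Let $z_{1},\ldots,z_{n}$ be independent with common distribution $\mu$, let $\HH$ be a model with prior $\nu$, and let $l(h;z)$ be a real-valued, jointly measurable loss. Write
\[
R(h)=\E_{\mu}l(h;z),\qquad m_{2}(h)=\E_{\mu}l(h;z)^{2},\qquad G_{\rho}=\E_{\rho}R,\qquad M_{\rho}=\E_{\rho}m_{2}.
\]
We assume only that $m_{2}(h)<\infty$ for each $h$. A posterior is a probability measure $\rho\ll\nu$, and a bound whose right-hand side is infinite is regarded as vacuous. With $g=d\rho/d\nu$, the relative entropy and the R\'enyi divergence of order $\alpha>1$ are
\[
\KL(\rho;\nu)=\E_{\rho}\log g,\qquad D_{\alpha}(\rho;\nu)=\frac{1}{\alpha-1}\log\E_{\rho}\,g^{\alpha-1}.
\]
Both equal $\log(1/\nu(A))$ when $\rho$ is the prior conditioned on a set $A$.

A \emph{risk proxy} is a measurable function $\Rhat:\HH\to\RR$ computed from the observed losses. It may depend on $\nu$ and $\delta$, and its value at $h$ may use the losses of all other hypotheses. It may not depend on $\mu$ or on $\rho$. Thus a proxy is a function that can serve as the energy of a family of Gibbs posteriors $d\rho/d\nu\propto\exp(-\beta\Rhat)$. The two standard examples are the empirical risk and its truncation by
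\[
\psi(u)=u-u^{3}/6\ \text{ for }|u|\leq\sqrt{2},\qquad \psi(u)=\operatorname{sign}(u)\,2\sqrt{2}/3\ \text{ otherwise},
\]
a function that satisfies $\exp(\pm\psi(u))\leq1\pm u+u^{2}/2$ \citep{catoni2012,catoni2017}.

\begin{thm}[Known bounds \citep{alquier2018,catoni2017}]\label{thm:known}
Each of the following holds with probability at least $1-\delta$, for all $\rho$. If $\Rhat$ is the empirical risk, then
\[
|G_{\rho}-\E_{\rho}\Rhat|\leq\sqrt{\frac{M_{\nu}\exp(D_{2}(\rho;\nu))}{n\delta}}.
\]
If $\Rhat(h)=(\lambda n)^{-1}\sum_{i}\psi(\lambda l(h;z_{i}))$ for a fixed $\lambda>0$, then
\[
|G_{\rho}-\E_{\rho}\Rhat|\leq\frac{\lambda M_{\rho}}{2}+\frac{\KL(\rho;\nu)+\log(2/\delta)}{\lambda n}.
\]
\end{thm}

The second bound has the sub-Gaussian order only when $\lambda$ is matched to both $M_{\rho}$ and $\KL(\rho;\nu)$. Letting $\lambda$ depend on $\rho$ gives an estimate that is no longer the average of one proxy. What one would like is a single proxy for which
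\begin{equation}\label{eqn:ideal}
|G_{\rho}-\E_{\rho}\Rhat|\leq C\sqrt{\frac{M_{\rho}\,k_{\rho}}{n}}\quad\text{for all }\rho,\qquad k_{\rho}=\KL(\rho;\nu)+\log(e/\delta).
\end{equation}
Our results in section \ref{sec:bounds} say how close one can come. First, for each $q>1$ there is a proxy with
\begin{equation}\label{eqn:preview}
|G_{\rho}-\E_{\rho}\Rhat|\leq\kappa_{q}\sqrt{\frac{M_{\rho}}{n}}\,\exp\left(\frac{D_{q/(q-1)}(\rho;\nu)+\log(1/\delta)}{2q}\right),
\end{equation}
where $\kappa_{q}^{2}\sim4q/e$ as $q\to\infty$ (Theorem \ref{thm:renyi}). Second, the form of (\ref{eqn:preview}) cannot be improved by any proxy or any divergence (Theorem \ref{thm:complete}), and neither can the constant $4/e$ (Theorem \ref{thm:constant}). In particular, (\ref{eqn:ideal}) is impossible. Third, (\ref{eqn:ideal}) becomes attainable when $M_{\rho}$ is replaced by $\Mbar(k_{\rho})$, where
\[
\Mbar(k)=\sup\{M_{\rho'}:\KL(\rho';\nu)\leq k\}\leq\sup_{h}m_{2}(h)
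\]
(Theorem \ref{thm:kl}), and the radius $k_{\rho}$ in this quantity has the smallest possible order (Proposition \ref{prop:radius}).

\section{A soft-truncated mean that selects its own scale}\label{sec:estimator}

\paragraph{Notation}
In this section $x_{1},\ldots,x_{n}$ are independent copies of a real random variable $x$ with $\E x^{2}<\infty$, and $\|\cdot\|_{a}$ is the $L_{a}$ norm over the sample. It is convenient to rescale $\psi$ and to set
\[
\varphi(u)=\psi(\sqrt{2}u)/\sqrt{2},\qquad \chi(u)=1-\varphi'(u)=\min\{u^{2},1\}.
\]
Thus $\varphi(u)=u-u^{3}/3$ on $[-1,1]$, and $\varphi(u)=\pm2/3$ outside this interval.

\paragraph{Estimator definition}
For $t>0$ let
\[
T(t)=t\sum_{i=1}^{n}\varphi(x_{i}/t),\qquad N(t)=\sum_{i=1}^{n}\chi(x_{i}/t),
\]
and extend $T$ continuously by $T(0)=0$. One may read $N(t)$ as the effective number of truncated observations. Given $q\geq1$, define
\begin{equation}\label{eqn:est}
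\that=\inf\{t>0:N(t)\leq q+1\},\qquad \xhat_{q}=T(\that\,)/n.
\end{equation}
This is the estimator of \citet{holland2019} with a data-driven scale, and it can be computed by sorting the $|x_{i}|$. It vanishes when at most $q+1$ observations are non-zero. Scale equations of this kind go back to \citet{huber1964}, and were used for heavy-tailed mean estimation by \citet{wang2021} and \citet{lee2021}.

\paragraph{Moment bounds for $\xhat_{q}$}
A change of measure is sensitive to the whole tail of the error, so we need a moment bound, and a bound on one quantile will not do. As in \citet{lee2021}, the idea is to tilt the estimating function and the scale function together. The inequality that we need is the following.

\begin{lem}\label{lem:key}
For $a>0$, put $\lambda=\min\{\sqrt{2a},2\}$ and $w=a/\lambda^{2}=\max\{1/2,a/4\}$. Then
\[
e^{\lambda\varphi(u)}\,w^{\chi(u)}\leq1+\lambda u+au^{2}\qquad\text{for all }u\in\RR.
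\]
\end{lem}

\begin{prop}[Moments of the error]\label{prop:moment}
For all $n\geq1$ and real $q\geq1$,
\[
\|\xhat_{q}-\E x\|_{2q}\leq\kappa_{q}\sqrt{\frac{\E x^{2}}{n}},\qquad
\kappa_{q}=(4q+8)^{1/(2q)}\left(\sqrt{\frac{4(q+1)}{e}}+\frac{4}{3\sqrt{q+1}}\right).
\]
Moreover $\kappa_{q}\leq10\sqrt{q}$, and $\kappa_{q}^{2}\sim4q/e$ as $q\to\infty$.
\end{prop}

\begin{proof}
Write $m=q+1$, $s^{2}=n\E x^{2}$, $B=4ms^{2}/e$ and $\Delta(t)=T(t)-n\E x$. We may assume $s>0$.

We start with a fixed $t>0$. Take $\lambda$ and $w$ from Lemma \ref{lem:key} with $a=mt^{2}/s^{2}$. Applying the lemma to $\pm x_{i}/t$ and using independence gives
\[
\E\left[e^{\pm\lambda\Delta(t)/t}\,w^{N(t)}\right]\leq\exp(as^{2}/t^{2})=e^{m}.
\]
Let $\mathcal{C}_{t}$ be the event that $w^{N(t)}\geq w^{m}$. The inequality $|y|^{2m}\leq(2m/(e\gamma))^{2m}e^{\gamma|y|}$, with $\gamma=\lambda/t$, yields
\begin{equation}\label{eqn:fixed}
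\E\left[|\Delta(t)|^{2m}I(\mathcal{C}_{t})\right]\leq2\left(\frac{4m^{2}t^{2}}{e^{2}\lambda^{2}}\cdot\frac{e}{w}\right)^{m}=2B^{m},
\end{equation}
because $\lambda^{2}w=a$. The right-hand side does not depend on $t$.

Next we round $\that$ to a grid. Put $t_{0}=2s/\sqrt{m}$, so that $w\leq1$ for $t\leq t_{0}$ and $w\geq1$ for $t\geq t_{0}$. The function $N(t)$ is continuous and non-increasing, while $t^{2}N(t)$ is non-decreasing. Hence $N(t)\leq m$ for $t\geq\that$, and $m\leq N(t)\leq m\that^{\,2}/t^{2}$ for $0<t\leq\that$. We also have $|T'(t)|\leq2N(t)/3$, since $|\varphi(u)-u\varphi'(u)|\leq2\chi(u)/3$.

If $\that\leq t_{0}$, let $\tilde{t}$ be the smallest of the points $it_{0}/\lceil m\rceil$, $1\leq i\leq\lceil m\rceil$, that is at least $\that$. If $\that>t_{0}$, let $\tilde{t}$ be the largest of the points $t_{0}(1+1/m)^{j}$, $j\geq0$, that is at most $\that$. In both cases $\tilde{t}=t$ implies $\mathcal{C}_{t}$. Integrating the bound on $T'$ gives
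\begin{equation}\label{eqn:round}
|T(\that\,)-T(\tilde{t}\,)|\leq\tfrac{2}{3}\max\{\that,t_{0}\}.
\end{equation}

The summands of $N(t)$ lie in $[0,1]$ and $\E N(t)\leq s^{2}/t^{2}$. For $t\geq t_{0}$, Chernoff's inequality therefore gives
\[
\prr\{\that\geq t\}\leq\prr\{N(t)\geq m\}\leq\left(\frac{es^{2}}{mt^{2}}\right)^{m}\leq(t_{0}/t)^{2m}.
\]
Integrating this tail shows that $\E\max\{\that,t_{0}\}^{2q}\leq mt_{0}^{2q}$. Using the same tail bound, H\"older's inequality and (\ref{eqn:fixed}) at each grid point, we get
\[
\E|\Delta(\tilde{t}\,)|^{2q}\leq(2B^{m})^{q/m}\sum_{t}\prr\{\tilde{t}=t\}^{1/m}
\leq2B^{q}\Big(\lceil m\rceil+\sum_{j\geq0}(1+1/m)^{-2j}\Big)\leq4(m+1)B^{q}.
\]
Together with (\ref{eqn:round}) and Minkowski's inequality, this proves the moment bound. Finally, $\kappa_{q}/\sqrt{q}$ decreases from $\kappa_{1}<10$ to $\sqrt{4/e}$.
\end{proof}

\begin{rmk}[Known scale]\label{rmk:known}
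If $\E x^{2}$ is known, one can take $t=s/\sqrt{q}$. Then $\E\exp(\pm\sqrt{2}\Delta(t)/t)\leq e^{q}$, and the calculation leading to (\ref{eqn:fixed}) gives the constant $2^{1/(2q)}\sqrt{2q/e}$. To first order, this is the $L_{2q}$ norm of a standard Gaussian variable. Our $\kappa_{q}$ is larger by a factor that tends to $\sqrt{2}$, and Theorem \ref{thm:constant} shows that this factor is unavoidable.
\end{rmk}

\paragraph{Centered estimates}
When $n/q$ is large, the second moment can be replaced by the variance $\sigma^{2}$ with the same leading constant. Take an odd integer $b\in[4q,4q+2]$, set aside $b$ blocks of $d=\lceil\sqrt{n/q}\rceil$ observations each, and let $c$ be the median of the block means. Chebyshev's inequality and a union bound give $\prr\{|c-\E x|>2y\sigma/\sqrt{d}\}\leq y^{-b}$ for $y\geq1$, so that $\|(c-\E x)^{2}\|_{q}\leq8\sigma^{2}/d$. Apply (\ref{eqn:est}) to the remaining values $x_{i}-c$ and add $c$ back. By Proposition \ref{prop:moment}, used conditionally on $c$, the $L_{2q}$ error is at most
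\begin{equation}\label{eqn:centered}
\kappa_{q}\sqrt{\frac{\|\sigma^{2}+(c-\E x)^{2}\|_{q}}{n-bd}}\leq\left(1+O(\sqrt{q/n})\right)\frac{\kappa_{q}\,\sigma}{\sqrt{n}}.
\end{equation}

\section{PAC-Bayesian bounds for losses of unknown scale}\label{sec:bounds}

Let $\Rhat_{q}(h)$ be the estimator (\ref{eqn:est}) applied to $l(h;z_{1}),\ldots,l(h;z_{n})$. For $q>1$, put
\[
\Psi_{q}(\rho)=\kappa_{q}\exp\left(\frac{D_{\alpha}(\rho;\nu)+\log(1/\delta)}{2q}\right),\qquad\alpha=\frac{q}{q-1}.
\]

\begin{thm}[R\'enyi bound]\label{thm:renyi}
With probability at least $1-\delta$, every posterior satisfies
\[
|G_{\rho}-\E_{\rho}\Rhat_{q}|\leq\Psi_{q}(\rho)\sqrt{M_{\rho}/n}.
\]
\end{thm}

\begin{proof}
We change measure by H\"older's inequality, following \citet{begin2016} and \citet{alquier2018}. Let $\xi=\sqrt{n/m_{2}}\,|\Rhat_{q}-R|$, with $\xi=0$ where $m_{2}=0$; there the error vanishes almost surely. Proposition \ref{prop:moment} and Markov's inequality give $\E_{\nu}\xi^{2q}\leq\kappa_{q}^{2q}/\delta$ with probability at least $1-\delta$. For every $\rho$ with density $g$,
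\[
n\left(\E_{\rho}|\Rhat_{q}-R|\right)^{2}\leq M_{\rho}\,\E_{\nu}[g\xi^{2}]\leq M_{\rho}\,(\E_{\nu}g^{\alpha})^{1/\alpha}(\E_{\nu}\xi^{2q})^{1/q},
\]
and $(\E_{\nu}g^{\alpha})^{1/\alpha}=\exp(D_{\alpha}(\rho;\nu)/q)$.
\end{proof}

By (\ref{eqn:centered}), the centered estimator satisfies the same bound, up to a factor $1+O(\sqrt{q/n})$, with the posterior average of the variance in place of $M_{\rho}$. The bound has the sub-Gaussian order when $D_{\alpha}+\log(1/\delta)$ is comparable to $q$. It is too large by a factor up to $\sqrt{q}$ for simpler posteriors, and it grows exponentially for more complex ones. We now show that every proxy behaves in this way.

\paragraph{Optimality of the R\'enyi bounds}
All of our lower bounds use one learning problem. The model is $\HH=[0,1)$ with the uniform prior. An observation $z$ is a $\{0,1\}$-valued step function on $\HH$ with rational break points, and $l(h;z)=z(h)$. In this problem $m_{2}=R$.

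\begin{defn}
A \emph{complexity} is a function $\Psi(\rho)\in[0,\infty]$ that depends on $\rho$ only through the distribution of $d\rho/d\nu$ under $\nu$. It may depend arbitrarily on $n$ and $\delta\in(0,1)$. It is \emph{attainable} if there is a proxy for the above problem such that, for every $\mu$, with probability at least $1-\delta$,
\begin{equation}\label{eqn:valid}
|G_{\rho}-\E_{\rho}\Rhat|\leq\Psi(\rho)\sqrt{M_{\rho}/n}\qquad\text{for all }\rho\text{ with }\Psi(\rho)<\infty.
\end{equation}
\end{defn}

Any function of $f$-divergences or R\'enyi divergences is a complexity. Let $\rho^{\circ}$ be the prior conditioned on $[0,1/16)$.

\begin{thm}[Every attainable bound is dominated by a R\'enyi bound]\label{thm:complete}
Let $\Psi$ be attainable, put $L=\max\{1,\Psi(\rho^{\circ})\}$, and suppose that $10L^{2}\leq n$. Set $q=20L^{2}+1$. Then
\[
\Psi_{q}(\rho)\leq300\max\{\Psi(\rho),L\}
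\]
for every posterior $\rho$ carried by a set of prior mass at most $1/16$.
\end{thm}

The condition $10L^{2}\leq n$ only excludes trivial guarantees, since the proxy $\Rhat=0$ attains $\Psi=\sqrt{n}$. If $\Psi\geq1$ is an increasing function of an $f$-divergence, then data processing gives $\Psi(\rho)\geq L$ for the posteriors in question, and the conclusion reads $\Psi_{q}(\rho)\leq300\,\Psi(\rho)$.

The proof starts from the observation of \citet{devroye2016} that a few non-zero observations may be either typical for one distribution or a rare event for another. A general proxy could try to tell these cases apart by inspecting the other hypotheses. We prevent this by mixing both kinds of hypotheses in the same model.

\begin{lem}[Two populations]\label{lem:mix}
Fix $n$, a proxy, numbers $0<p'<p<1$ and $\theta,\eta,\gamma>0$. For each $\mu$, let $\mathcal{E}_{\mu}$ be an event of probability at least $\gamma$. Write $\pi_{j}$ and $\pi'_{j}$ for the $\mathrm{Binomial}(n,p)$ and $\mathrm{Binomial}(n,p')$ probabilities. Then there exist a distribution $\mu$, a sample in $\mathcal{E}_{\mu}$ and numbers $F_{0},\ldots,F_{n}\in[0,1]$ such that $R$ takes values in $\{0,p',p\}$, $\nu\{R=0\}\geq1/3$, and
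\[
\nu\{R=p,\ \Rhat\leq\theta\}\geq\frac{1}{4}\sum_{j}\pi_{j}(1-F_{j})-\eta,\qquad
\nu\{R=p',\ \Rhat>\theta\}\geq\frac{1}{4}\sum_{j}\pi'_{j}F_{j}-\eta.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Put $r=10L^{2}$ and $p=r/(2n)\leq1/2$. Then $q=2r+1$ and $L\sqrt{p/n}=p/\sqrt{5}$.

\emph{Step 1: the proxy overestimates many small risks.}
Fix $0<x\leq1/4$. Apply Lemma \ref{lem:mix} with $p'=xp$, $\theta=p/2$, a sufficiently small $\eta$, and the event (\ref{eqn:valid}). We claim that
\begin{equation}\label{eqn:implication}
\nu\{R=p,\ \Rhat\leq p/2\}<\frac{1}{16}\quad\Longrightarrow\quad\nu\{R=xp,\ \Rhat>p/2\}\geq\frac{x^{r}}{20}.
\end{equation}
Indeed, the hypothesis gives $\sum_{j}\pi_{j}(1-F_{j})<1/4+4\eta$. Markov's inequality gives $\sum_{j\leq r}\pi_{j}\geq1/2$, and so $\sum_{j\leq r}\pi_{j}F_{j}\geq1/4-4\eta$. For $j\leq r$ we have $\pi'_{j}\geq x^{j}\pi_{j}\geq x^{r}\pi_{j}$. The second set in (\ref{eqn:implication}) thus has mass at least $x^{r}(1/16-\eta)-\eta$, which proves the claim.

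The hypothesis of (\ref{eqn:implication}) does hold. Otherwise we could condition the prior on a subset of $\{R=p,\Rhat\leq p/2\}$ of mass $1/16$, and (\ref{eqn:valid}) would give $p/2\leq p/\sqrt{5}$. In the same way, (\ref{eqn:valid}) shows that $\Rhat$ integrates to zero on each subset of $\{R=0\}$ of mass $1/16$. Since $\nu\{R=0\}>1/16$, it follows that $\Rhat=0$ almost everywhere on $\{R=0\}$.

\emph{Step 2: a tail bound for the posterior density.}
Let $\rho$ be as in the theorem, with density $g$ and $\Psi(\rho)<\infty$. Fix $y>0$ and let $A=\{g\geq y\}$, so that $\nu(A)\leq1/y$. Note that $20^{1/r}\leq1.35$, as $r\geq10$.

Suppose first that $0<\nu(A)\leq4^{-r}/20$, and use Step 1 with $x=(20\nu(A))^{1/r}$. Since $\nu$ has no atoms, we can rearrange $g$ so that $A$ lies in $\{R=xp,\Rhat>p/2\}$ and the rest of $\{g>0\}$ lies in $\{R=0\}$. This does not change $\Psi(\rho)$. The rearranged posterior has error at least $\rho(A)p/4$ and second moment $\rho(A)xp$. Hence (\ref{eqn:valid}) gives
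\begin{equation}\label{eqn:tail}
\Psi(\rho)^{2}\geq\frac{np\,\rho(A)}{16x}\geq\frac{L^{2}}{6}\,\rho(A)\,y^{1/r}.
\end{equation}
If instead $\nu(A)>4^{-r}/20$, then $y^{1/r}\leq6$. In all cases, therefore,
\[
\rho\{g\geq y\}\leq S\,y^{-1/r},\qquad S=6\max\{\Psi(\rho)^{2}/L^{2},1\}.
\]
Since $\alpha-1=1/(2r)\geq1/q$, integration gives
\[
\exp\left(\frac{D_{\alpha}(\rho;\nu)}{2q}\right)\leq\E_{\rho}\,g^{1/(2r)}\leq\int_{0}^{\infty}\min\{1,S/u^{2}\}\,du=\frac{2\sqrt{6}}{L}\max\{\Psi(\rho),L\}.
\]

\emph{Step 3: the confidence level.}
Applying (\ref{eqn:valid}) when the loss is identically zero shows that $\E_{\rho^{\circ}}\Rhat=0$ on the all-zero sample. Now let all hypotheses share a single $\mathrm{Bernoulli}(p)$ loss. The all-zero sample then violates (\ref{eqn:valid}), so $\delta\geq(1-p)^{n}\geq e^{-r}$ and $\delta^{-1/(2q)}\leq e^{1/4}$. Finally, $\kappa_{q}\leq10\sqrt{21}\,L$ and $10\sqrt{21}\cdot2\sqrt{6}\cdot e^{1/4}<300$.
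\end{proof}

\begin{cor}[No relative entropy bound]\label{cor:nokl}
Let $n\geq10$ and $\delta\in(0,1)$, and let $f$ be a finite-valued function, which may depend on $n$ and $\delta$. If $\Psi(\rho)=f(\KL(\rho;\nu))$ is attainable, then $f(\log16)>\sqrt{n/10}$.
\end{cor}

\begin{proof}
The density proportional to $1/(h\log^{3}(1/h))$ on $(0,1/16)$ has finite relative entropy, and infinite $D_{\alpha}$ for every $\alpha>1$. The conclusion of Theorem \ref{thm:complete} fails for this density, so $10L^{2}>n$.
\end{proof}

Thus a bound based on the relative entropy cannot even tend to zero with $n$, however weak its dependence on $\delta$. Restricting attention to flat posteriors helps very little. Suppose that $\Psi=c\sqrt{1+\KL}$, with $c\geq1$, is attainable for the conditioned priors with $\KL\leq K$, where $3\leq K\leq n$. Theorem \ref{thm:complete} then forces $c^{2}$ to be at least of order $K/\log K$. Up to this logarithm, the simplest posterior pays for the most complex one.

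\begin{rmk}[Scope of the obstruction]\label{rmk:scope}
Steps 1 and 2, applied to the density in Corollary \ref{cor:nokl}, rule out three further possibilities. We use the fact that for this density, $\rho\{g\geq y\}$ is of order $1/\log^{2}y$.

(i) \emph{Bounds of another form.} Suppose that multiplying the losses by a positive constant multiplies $\Rhat$ by the same constant. Suppose also that the error is bounded by a finite function $\Phi(M_{\rho},\KL)$ for all losses, with $\delta<1/3$ and $n\geq10$. The two steps use only three values of $M_{\rho}$, namely $0$, $p$ and $\rho(A)xp$, and these are fixed before sampling. Rescaling for each value, with a factor tending to infinity for the value $0$, gives (\ref{eqn:valid}) at all three with $\Psi=\sqrt{n}\,\Phi(1,\KL)$ and probability at least $1-3\delta$. Hence $\Phi(1,\log16)>1/\sqrt{10}$.

(ii) \emph{More moments.} Consider a bound $f(\KL)(\E_{\rho}\E_{\mu}|l|^{a})^{1/a}$ with $2\leq a<\infty$. If $f(\log16)\leq1/4$, then Step 1 applies with $p=1/2$ and $r=n$. Step 2 gives $f(\KL(\rho;\nu))\geq\rho(A)(y/20)^{1/(an)}/8$ for all large $y$, so $f$ is not finite.

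(iii) \emph{A uniform moment.} Suppose that $\Rhat(h)$ is one fixed function of the losses of $h$ alone. The numbers $F_{j}$ in the proof of Lemma \ref{lem:mix} then converge to constants that do not depend on $\mu$. The two populations can therefore be treated in separate distributions, for which $\sup_{h}m_{2}(h)$ equals $p$ and $xp$. This gives (\ref{eqn:tail}) with $\rho(A)^{2}$ in place of $\rho(A)$. For such proxies, Corollary \ref{cor:nokl} remains true with $\sup_{h}m_{2}(h)$ in place of $M_{\rho}$.
\end{rmk}

The same two populations also give the exact constant.

\begin{thm}[The price of an unknown scale]\label{thm:constant}
Let $\kappa^{*}(q,n,\delta)$ be the infimum of the $\kappa$ for which the complexity $(\kappa/\kappa_{q})\Psi_{q}$ is attainable. If $q\to\infty$, $q/n\to0$ and $\log(1/\delta)/q\to0$, then
\[
\kappa^{*}(q,n,\delta)^{2}\sim\frac{4q}{e}.
\]
\end{thm}

\begin{proof}
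The upper bound is Theorem \ref{thm:renyi}. For the lower bound, fix an admissible $\kappa$ and $\zeta\in(0,1)$. Put $j=\lceil q\rceil-1$ and $p=2q/n$. Apply Lemma \ref{lem:mix} with $\theta=\zeta p$, a small $p'$, and $\eta\leq\min\{\pi_{j},\pi'_{j}\}/72$.

If $F_{j}\geq1/2$, then $\{R=p',\Rhat>\theta\}$ has mass at least $\pi'_{j}/9$. Conditioning the prior on this set gives
\[
\theta-p'\leq\kappa\sqrt{p'/n}\,\left(\frac{9}{\pi'_{j}\delta}\right)^{1/(2q)}.
\]
As $p'\to0$ with all else fixed, the right-hand side is of order $(p')^{(1-j/q)/2}$. This tends to zero because $j<q$. For small $p'$ we must therefore have $F_{j}<1/2$.

Then $\{R=p,\Rhat\leq\theta\}$ has mass at least $\pi_{j}/9$, and conditioning on it gives
\[
(1-\zeta)p\leq\kappa\sqrt{p/n}\,\left(\frac{9}{\pi_{j}\delta}\right)^{1/(2q)}.
\]
Letting $\zeta\to0$, we obtain $\kappa^{2}\geq2q(\pi_{j}\delta/9)^{1/q}$. Finally, $\pi_{j}\geq((n-j)p)^{j}(1-p)^{n}/j!$. By Stirling's formula, the $q$th root of this lower bound tends to $2e\cdot e^{-2}=2/e$.
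\end{proof}

\begin{rmk}
A scalar estimator with a smaller constant than the one in Proposition \ref{prop:moment} would improve Theorem \ref{thm:renyi}. Hence $\sqrt{4q/e}$ is also the asymptotic minimax constant for estimating one mean in $L_{2q}$, whether the error is measured against the second moment or, by (\ref{eqn:centered}), against the variance. By Remark \ref{rmk:known}, this amounts to twice the sample size needed when the second moment is known. The contrast with \citet{lee2021} arises because a finite $2q$-th moment requires the estimator to ignore any set of fewer than $q$ non-zero observations among zeros.
\end{rmk}

\paragraph{Recovering the relative entropy}
We now let the hypotheses calibrate one another. The construction is a version of the method of \citet{lepski1990}, which selects $q$ separately for each $h$. The thresholds in that method normally require the scale of the noise. Here we read them off the prior.

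Put $q_{j}=2^{j}\log(e/\delta)$, and let $J$ be the first $j\geq0$ with $q_{j}\geq n$. Note that $\Rhat_{q_{J}}=0$. For $j<J$, define
\[
\tau_{j}=\min\left\{\tau\geq0:\ \nu\{|\Rhat_{q_{j+1}}-\Rhat_{q_{j}}|>\tau\}\leq e^{-q_{j}}\right\}.
\]
Let $\jhat(h)$ be the smallest $j\leq J$ such that $|\Rhat_{q_{i+1}}(h)-\Rhat_{q_{i}}(h)|\leq\tau_{i}$ for all $j\leq i<J$. The calibrated proxy is
\[
\Rhat_{*}(h)=\Rhat_{q_{\jhat(h)}}(h).
\]

\begin{thm}[Relative entropy bound]\label{thm:kl}
There is an absolute constant $C$ such that for every prior, loss and distribution, with probability at least $1-\delta$, every posterior satisfies
\[
|G_{\rho}-\E_{\rho}\Rhat_{*}|\leq\E_{\rho}|R-\Rhat_{*}|\leq C\sqrt{\frac{\Mbar(k_{\rho})\,k_{\rho}}{n}},\qquad k_{\rho}=\KL(\rho;\nu)+\log(e/\delta).
\]
\end{thm}

\begin{proof}
The function $\Mbar$ is non-negative and non-decreasing, and it is concave because the relative entropy is convex. In particular $\Mbar(ck)\leq c\Mbar(k)$ for $c\geq1$, so we may assume that it is finite everywhere. We also have
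\begin{equation}\label{eqn:quantile}
\nu\{m_{2}>\Mbar(k)\}\leq e^{-k},
\end{equation}
since otherwise conditioning the prior on this set would contradict the definition of $\Mbar(k)$.

Put $b=10e^{3}$ and $U_{j}=\{h:|\Rhat_{q_{j}}(h)-R(h)|>b\sqrt{m_{2}(h)q_{j}/n}\}$. The set $U_{J}$ is empty. Proposition \ref{prop:moment} gives $\E\nu(U_{j})\leq e^{-6q_{j}}$. Since $\sum_{j}e^{-3q_{j}}\leq\delta$, Markov's inequality shows that with probability at least $1-\delta$ we have $\nu(U_{j})\leq e^{-3q_{j}}$ for all $j$. The rest of the argument is deterministic and takes place on this event.

The union of $U_{j}$, $U_{j+1}$ and $\{m_{2}>\Mbar(3q_{j})\}$ has mass at most $3e^{-3q_{j}}\leq e^{-q_{j}}$, by (\ref{eqn:quantile}). Therefore
\begin{equation}\label{eqn:thresholds}
\tau_{j}\leq3b\sqrt{q_{j}\Mbar(3q_{j})/n}.
\end{equation}
Let $j^{*}(h)$ be the smallest $j\geq\jhat(h)$ with $h\notin U_{j}$, and put $Q(h)=q_{j^{*}(h)}$. We telescope from $\jhat(h)$ to $j^{*}(h)$ and sum the geometric series coming from (\ref{eqn:thresholds}). This gives
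\begin{equation}\label{eqn:pointwise}
|\Rhat_{*}(h)-R(h)|\leq8b\sqrt{\frac{Q(h)\Mbar(3Q(h))}{n}}+b\sqrt{\frac{Q(h)\,m_{2}(h)}{n}}.
\end{equation}

It remains to show that $Q$ has an exponential tail under the prior. This is where the choice of $\tau_{j}$ is used. For every $j$,
\[
\nu\{j^{*}>j\}\leq\nu\{\jhat>j\}+\nu(U_{j})\leq\sum_{i\geq j}e^{-q_{i}}+e^{-3q_{j}}\leq2e^{-q_{j}}.
\]
Consequently $\E_{\nu}e^{Q/4}\leq e^{q_{0}/4}+2\sum_{j}e^{-q_{j}/2}\leq3e^{q_{0}/4}$. The Donsker--Varadhan inequality now yields
\[
\E_{\rho}Q\leq4\KL(\rho;\nu)+q_{0}+4\log3\leq6k_{\rho}.
\]
We integrate (\ref{eqn:pointwise}) against $\rho$. The map $y\mapsto\sqrt{y\Mbar(3y)}$ is non-decreasing, and it is concave as a geometric mean of concave functions. Jensen's inequality for the first term and Cauchy--Schwarz for the second give
\[
\E_{\rho}|\Rhat_{*}-R|\leq8b\sqrt{6k_{\rho}\Mbar(18k_{\rho})/n}+b\sqrt{6k_{\rho}M_{\rho}/n}.
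\]
The result follows from $\Mbar(18k_{\rho})\leq18\Mbar(k_{\rho})$ and $M_{\rho}\leq\Mbar(k_{\rho})$.
\end{proof}

By Remark \ref{rmk:scope}(iii), no proxy that treats the hypotheses separately satisfies Theorem \ref{thm:kl}. The next result shows that the radius inside $\Mbar$ cannot be made $o(k_{\rho})$, even if $M_{\rho}$ is added. In particular, $M_{\rho}+M_{\nu}$ is not enough.

\begin{prop}\label{prop:radius}
For each $C_{0}\geq1$ there is an $\epsilon>0$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $n$, no proxy satisfies, for every $\mu$ and with probability at least $1-\delta$,
\[
|G_{\rho}-\E_{\rho}\Rhat|\leq C_{0}\sqrt{\frac{(M_{\rho}+\Mbar(\epsilon k_{\rho}))\,k_{\rho}}{n}}\qquad\text{for all }\rho.
\]
\end{prop}

\paragraph{A Gibbs posterior without tuning}
Minimizing the bound of Theorem \ref{thm:kl} gives a Gibbs posterior, but its temperature still depends on the unknown moments. We now select the temperature from the data. Assume that $l\geq0$ and that the sample has size $2n$.

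Compute $\Rhat_{*}\geq0$ from the first half. For $0\leq j\leq J$, let $\rho_{j}$ minimize $\E_{\rho}\Rhat_{*}$ subject to $\KL(\rho;\nu)\leq q_{j}$, and let $a_{j}$ be the minimum. Thus $d\rho_{j}/d\nu\propto\exp(-\beta_{j}\Rhat_{*})$, where $\beta_{j}$ makes the constraint tight; if there is no such $\beta_{j}$, we take the zero-temperature limit. Let $b_{j}$ be the estimator $\xhat_{q_{0}}$ applied to the values $\E_{\rho_{j}}l(\cdot\,;z_{i})$ on the second half. Define
\[
\Gamma_{j}=\max_{i\leq j}\,(b_{i}-a_{i})_{+},
\]
and let $\widehat{\rho}$ be the $\rho_{j}$ that minimizes $a_{j}+4\Gamma_{j}$. The penalty is a multiple of the largest generalization gap seen so far, in the spirit of the data-driven penalties of \citet{birge2007}.

\begin{prop}[Oracle inequality]\label{prop:gibbs}
There is an absolute constant $C$ such that, if $M=\sup_{h}m_{2}(h)<\infty$, then with probability at least $1-3\delta$,
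\[
G_{\widehat{\rho}}\leq\inf_{\rho}\left\{G_{\rho}+C\sqrt{\frac{M\,(\KL(\rho;\nu)+\log(e/\delta))}{n}}\right\}.
\]
\end{prop}

\begin{proof}
We may assume $M>0$. Write $G_{j}=G_{\rho_{j}}$ and $\varepsilon_{j}=C_{1}\sqrt{Mq_{j}/n}$, with $C_{1}$ a large absolute constant. By Theorem \ref{thm:kl}, with probability at least $1-\delta$ we have $|G_{\rho}-\E_{\rho}\Rhat_{*}|\leq\varepsilon_{j}$ whenever $\KL(\rho;\nu)\leq q_{j}$. Condition on a first half for which this holds. Proposition \ref{prop:moment} gives
\[
\prr\{|b_{j}-G_{j}|>y\varepsilon_{0}\}\leq\frac{\delta}{ey^{2}},\qquad y\geq1.
\]
For each integer $v\geq1$, let $i(v)$ be the first index $i$ with $G_{i}-a_{i}\geq2^{v}\varepsilon_{0}$, if there is one. These indices depend only on the first half. By a union bound, with conditional probability at least $1-2\delta$,
\[
|b_{j}-G_{j}|\leq\varepsilon_{j}\ \text{ for all }j,\qquad|b_{i(v)}-G_{i(v)}|\leq2^{v-1}\varepsilon_{0}\ \text{ for all }v.
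\]
The first family of inequalities gives $\Gamma_{j}\leq2\varepsilon_{j}$. For the second, suppose that $2^{v}\varepsilon_{0}\leq G_{j}-a_{j}<2^{v+1}\varepsilon_{0}$ with $v\geq1$. Then $i(v)\leq j$, so $\Gamma_{j}\geq2^{v-1}\varepsilon_{0}\geq(G_{j}-a_{j})/4$. It follows that $G_{j}\leq a_{j}+4\Gamma_{j}+2\varepsilon_{0}$ for every $j$.

For any $j$ and any $\rho$ with $\KL(\rho;\nu)\leq q_{j}$, the definition of $\widehat{\rho}$ now gives
\[
G_{\widehat{\rho}}\leq a_{j}+8\varepsilon_{j}+2\varepsilon_{0}\leq G_{\rho}+11\varepsilon_{j}.
\]
The smallest admissible $j$ has $q_{j}\leq2k_{\rho}$. If $\KL(\rho;\nu)>q_{J}\geq n$, the claim follows from $G_{\widehat{\rho}}\leq\sqrt{M}$.
\end{proof}

\begin{rmk}[Comparison with earlier robust posteriors]
The posteriors of \citet{audibert2010} and \citet{holland2019} take moment bounds as input. The posterior $\widehat{\rho}$ takes none, and it is unchanged when the loss is multiplied by a positive constant. A plain union bound over the $J+1$ temperatures would add a term $\log\log n$ to the complexity. The proof avoids this by using the validation sample at full precision only where the gap first reaches each dyadic level.
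\end{rmk}

\section{Conclusions}\label{sec:conclusions}

When the scale of the loss is unknown, whether heavy tails force a concession depends on which second moment appears in the bound. With the moment under the posterior, the relative entropy must be replaced by a R\'enyi divergence, and a self-scaling version of the soft-truncated mean is optimal in both form and leading constant. With the largest moment at the same complexity, no concession is needed, provided that the proxy is calibrated against the prior.

These bounds describe accuracy in terms of unknown moments, so they are not numerical certificates; without further assumptions, such certificates do not exist \citep{bahadur1956}. We have not found the best constant in Theorem \ref{thm:kl}. Its thresholds can be computed by sorting for a finite model, but for a continuous model they are extreme quantiles under the prior, and we leave their efficient approximation open.

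\appendix

\section{Technical appendix}\label{sec:tech}

\subsection{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lem:key}]
For $u\geq1$ the left-hand side is constant and the right-hand side is increasing, so we may assume $u\leq1$.

Suppose first that $a\leq2$. Then $w=1/2$, $\lambda\leq2$, and the right-hand side is $1+y+y^{2}/2$ with $y=\lambda u$. If $u\leq-1$, the left-hand side is at most $1/2$, which is the minimum of the right-hand side. If $|u|\leq1$, the logarithm of the left-hand side is
\[
y-\lambda u^{3}/3-u^{2}\log2.
\]
For $-1\leq u\leq0$, this is at most $y$, because $\lambda/3\leq2/3<\log2$. We conclude using $e^{y}\leq1+y+y^{2}/2$ for $y\leq0$. For $0\leq u\leq1$, it is at most $y-y^{3}/6$, because $\lambda^{3}/6\leq2\lambda/3\leq\lambda/3+\log2$. We conclude using $y-y^{3}/6\leq\log(1+y+y^{2}/2)$ for $y\geq0$, which follows by comparing derivatives.

Now suppose that $a>2$. Then $\lambda=2$ and $w>1/2$, and we must show that
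\[
e^{2\varphi(u)}w^{\chi(u)}\leq1+2u+4wu^{2}.
\]
Let $u\leq0$. The inequality holds at $w=1/2$ by the first case. For $w\geq1/2$, the derivative of the left-hand side in $w$ is at most $2\chi(u)\leq4u^{2}$, so the inequality persists.

Let $0\leq u\leq1$. By concavity, $w^{u^{2}}\leq(1-u^{2}/2)+(w-1/2)u^{2}$. Moreover $e^{2\varphi(u)}\leq e^{4/3}<4$, and
\[
e^{2\varphi(u)}(1-u^{2}/2)\leq e^{2u-u^{2}/2}\leq1+2u+2u^{2}.
\]
The last step holds because the derivative of $\log(1+2u+2u^{2})$ equals $2-4u^{2}/(1+2u+2u^{2})$, which is at least $2-u$. Adding the two contributions gives $1+2u+2u^{2}+4(w-1/2)u^{2}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Divide $[0,1)$ into $d$ equal cells. Give the cells independent types $0$, $p$ and $p'$, with probabilities $1/2$, $1/4$ and $1/4$. Given the types, let $\mu$ be the law of the step function whose values on the cells are independent Bernoulli variables with these means. We work with the joint distribution of the types and the sample, and let $d\to\infty$.

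The \emph{count} of a cell is the number of observations that equal one on it. The counts are independent, and take the value $j$ with probability
\[
\bar{\pi}_{j}=\pi_{j}/4+\pi'_{j}/4+I\{j=0\}/2>0.
\]
The proportion $\widehat{\pi}_{j}$ of cells with count $j$ therefore converges to $\bar{\pi}_{j}$ in probability. Let $F_{j}$ be the fraction of the union of these cells on which $\Rhat>\theta$, with $F_{j}=0$ if there are no such cells.

Now condition on the sample. The proxy and the numbers $F_{j}$ are then fixed, whereas the types remain independent. A cell with count $j$ has type $p$ with conditional probability $\pi_{j}/(4\bar{\pi}_{j})$, and type $p'$ with conditional probability $\pi'_{j}/(4\bar{\pi}_{j})$. The two masses in the lemma thus have conditional means
\[
\frac{1}{4}\sum_{j}\frac{\widehat{\pi}_{j}}{\bar{\pi}_{j}}\,\pi_{j}(1-F_{j})\qquad\text{and}\qquad\frac{1}{4}\sum_{j}\frac{\widehat{\pi}_{j}}{\bar{\pi}_{j}}\,\pi'_{j}F_{j}.
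\]
Each is a sum of $d$ conditionally independent terms in $[0,1/d]$, so its conditional variance is at most $1/d$. By Chebyshev's inequality, both inequalities of the lemma hold with probability tending to one, and so does $\nu\{R=0\}\geq1/3$. The sample lies in $\mathcal{E}_{\mu}$ with probability at least $\gamma$. For large $d$, these events have a common realization.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:radius}]
Choose $x\in(0,1/4]$ and then $\epsilon>0$, depending only on $C_{0}$, so that
\begin{equation}\label{eqn:choice}
64C_{0}^{2}\log(1/x)\left(x+80\epsilon C_{0}^{2}\log(1/x)\right)\leq1/2.
\end{equation}
Let $K\geq\log(20e/\delta)$ be large. Put $r=40C_{0}^{2}K$, let $n\geq r$, and put $p=r/(2n)$. Suppose that a proxy satisfies the stated bound. We place the construction of Lemma \ref{lem:mix} inside an interval $H_{0}$ of length $e^{-K}$, with $p'=xp$, $\theta=p/2$, and zero loss outside $H_{0}$. The implication (\ref{eqn:implication}) then holds for masses relative to $H_{0}$.

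Since $m_{2}\leq pI(H_{0})$ and $\KL(\rho;\nu)\geq K\rho(H_{0})-\log2$, we have
\[
\Mbar(k)\leq p\min\{1,(k+1)/K\}.
\]
The prior conditioned on a set of mass $e^{-K}/16$ has $k_{\rho}\leq2K$. Its error is therefore at most $C_{0}\sqrt{4pK/n}=p/\sqrt{5}<p/2$. This verifies the hypothesis of (\ref{eqn:implication}), and so $\{R=xp,\Rhat>p/2\}$ has mass at least $e^{-K}x^{r}/20$.

Let $\rho$ be the prior conditioned on this set. Its error is at least $p/4$, while $M_{\rho}=xp$ and
\[
k_{\rho}\leq2K+r\log(1/x)\leq2r\log(1/x)=4np\log(1/x).
\]
Substituting into the assumed bound and squaring gives
\[
1\leq64C_{0}^{2}\log(1/x)\left(x+80\epsilon C_{0}^{2}\log(1/x)+1/K\right).
\]
This contradicts (\ref{eqn:choice}) once $K>128C_{0}^{2}\log(1/x)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alquier and Guedj(2018)]{alquier2018}
Alquier, P. and Guedj, B. (2018).
Simpler PAC-Bayesian bounds for hostile data.
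\emph{Machine Learning}, 107(5):887--902.

\bibitem[Audibert and Catoni(2010)]{audibert2010}
Audibert, J.-Y. and Catoni, O. (2010).
Linear regression through PAC-Bayesian truncation.
arXiv:1010.0072.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
Bahadur, R.~R. and Savage, L.~J. (1956).
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Annals of Mathematical Statistics}, 27(4):1115--1122.

\bibitem[B\'egin et~al.(2016)]{begin2016}
B\'egin, L., Germain, P., Laviolette, F., and Roy, J.-F. (2016).
PAC-Bayesian bounds based on the R\'enyi divergence.
\emph{Proceedings of Machine Learning Research}, 51:435--444.

\bibitem[Birg\'e and Massart(2007)]{birge2007}
Birg\'e, L. and Massart, P. (2007).
Minimal penalties for Gaussian model selection.
\emph{Probability Theory and Related Fields}, 138:33--73.

\bibitem[Catoni(2007)]{catoni2007}
Catoni, O. (2007).
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
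Institute of Mathematical Statistics.

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O. (2012).
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185.

\bibitem[Catoni and Giulini(2017)]{catoni2017}
Catoni, O. and Giulini, I. (2017).
Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
arXiv:1712.02747.

\bibitem[Chugg et~al.(2023)]{chugg2023}
Chugg, B., Wang, H., and Ramdas, A. (2023).
A unified recipe for deriving (time-uniform) PAC-Bayes bounds.
\emph{Journal of Machine Learning Research}, 24.

\bibitem[Devroye et~al.(2016)]{devroye2016}
Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.~I. (2016).
Sub-Gaussian mean estimators.
\emph{Annals of Statistics}, 44(6):2695--2725.

\bibitem[Guedj and Pujol(2021)]{guedj2021}
Guedj, B. and Pujol, L. (2021).
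Still no free lunches: the price to pay for tighter PAC-Bayes bounds.
\emph{Entropy}, 23(11):1529.

\bibitem[Haddouche and Guedj(2023)]{haddouche2023}
Haddouche, M. and Guedj, B. (2023).
PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales.
\emph{Transactions on Machine Learning Research}.

\bibitem[Holland(2019)]{holland2019}
Holland, M.~J. (2019).
PAC-Bayes under potentially heavy tails.
arXiv:1905.07900.

\bibitem[Huber(1964)]{huber1964}
Huber, P.~J. (1964).
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35(1):73--101.

\bibitem[Lee and Valiant(2021)]{lee2021}
Lee, J.~C.~H. and Valiant, P. (2021).
Optimal sub-Gaussian mean estimation in $\mathbb{R}$.
In \emph{62nd IEEE Symposium on Foundations of Computer Science}.

\bibitem[Lepski(1990)]{lepski1990}
Lepski, O.~V. (1990).
On a problem of adaptive estimation in Gaussian white noise.
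\emph{Theory of Probability and its Applications}, 35(3):454--466.

\bibitem[McAllester(1999)]{mcallester1999}
McAllester, D.~A. (1999).
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37(3):355--363.

\bibitem[Rodr\'iguez-G\'alvez et~al.(2024)]{rodriguez2024}
Rodr\'iguez-G\'alvez, B., Rivasplata, O., Thobaben, R., and Skoglund, M. (2024).
A note on generalization bounds for losses with finite moments.
arXiv:2403.16681.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, L., Zheng, C., Zhou, W., and Zhou, W.-X. (2021).
A new principle for tuning-free Huber regression.
\emph{Statistica Sinica}, 31(4):2153--2177.

\end{thebibliography}

\end{document}
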